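# The Price of Client-Driven Privacy in Over-the-Air Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In client-driven over-the-air federated learning (OTA-FL), each client decides what to transmit from its own channel gain alone. It never knows whether the other clients' noise will arrive to cover its gradient. This paper determines the cost of that uncertainty. We consider averaging $K$ gradients of dimension $d$ over Rayleigh fading under $\kappa$-zero-concentrated differential privacy, with untrusted receiver noise. Let $\Lambda=\log(K\cdot\mathrm{SNR})$ and $d\gtrsim K\Lambda$. The minimax squared error over all client-driven schemes is $\Theta(\min\{1,d/(K^{3/2}\sqrt{\kappa\Lambda})\})$, whereas one shared bit of channel information gives the trusted-curator error $O(d/(K^2\kappa))$. For power balancing, which splits power between the gradient and Gaussian noise, the minimax error is $\Theta(\min\{1,d^{3/2}/(K^2\Lambda\sqrt\kappa)\})$. It is attained when clients with poor channels send suitably shaped noise. If they stay idle, power balancing has constant error.

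## I. Introduction

Federated learning repeatedly averages gradients held by many clients. In OTA-FL the wireless channel computes this average by superposition. The channel also adds up the clients' artificial noise, so each client need only supply a small share of the noise required for differential privacy (DP) [1], [2]. Receiver noise can serve the same purpose [3], but the clients cannot verify its level [4].

Fading makes the number of noise shares that reach the server random. Earlier studies deal with this in several ways. In [4], the clients are assumed to know the number of participants. The aggregator of [5] releases nothing below a minimum batch size. In [6], rounds with few participants are charged to the parameter $\delta$ of approximate DP. The authors of [7] bound the Rényi DP (RDP) [8] of particular mechanisms by averaging over the number of participants. Lower bounds are known when privacy must survive the departure of a fixed fraction of users [9], but Gaussian shares meet that requirement at a constant-factor cost.

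Kim, Seo and Choi [10] proposed *client-driven power balancing* (CDPB), in which channel state information (CSI) is not shared. Clients with good channels (CwG) send a gradient and noise. Clients with poor channels (CwP) either send noise only (`noisy`) or remain silent (`idle`). Using an RDP bound that grows linearly in the order, evaluated at the mean noise variance, they find `idle` preferable. They leave the best mixture of the two strategies open.

These studies do not say whether anything is lost by making a scheme client-driven. We ask: *how accurate can aggregation be under a linear RDP curve, if no client knows the other clients' channels?* We answer this up to absolute constants, both for power balancing and for arbitrary transmitters. To our knowledge, neither rate was known, for wireless channels or for secure aggregation with random dropouts.

**Contributions.**

- We find the minimax error of power balancing over all participation rules, noise-power rules and estimators. A shaped `noisy` rule is optimal, while every `idle` rule has constant error.
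- We find the minimax error of all client-driven schemes. It scales as $d/K^{3/2}$, strictly between the local rate $d/K$ and the central rate $d/K^2$. We also treat a single Rényi order and several fading blocks.
- We show that one shared bit restores the central rate.

**Organization.** Section II gives the model and tools. Section III treats power balancing, and Section IV treats arbitrary client-driven schemes. Section V compares the results and states their scope, and Section VI concludes. Proofs are in the appendices.

## II. Preliminaries

### A. Client-Driven Over-the-Air Aggregation

Client $k\in\{1,\dots,K\}$ holds $g_k\in\mathbb R^d$ with $\|g_k\|\le1$. After phase compensation, the server receives
$$y=s+z,\qquad s=\sum_{k=1}^K\sqrt{h_k}\,x_k,\qquad z\sim\mathcal N(0,\sigma_z^2I_d),$$
where the gains $h_k$ are independent unit-mean exponential variables.

**Definition 1** (Client-Driven Scheme). Each client computes $x_k\in\mathbb R^d$ from $g_k$, $h_k$ and independent private randomness, subject to $\mathbf E[\|x_k\|^2\mid g_k,h_k]\le P$. The server outputs an arbitrary estimate $\hat g(y)$. The error is
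$$\mathrm{MSE}=\sup_{g_1,\dots,g_K}\mathbf E\|\hat g-\bar g\|^2,\qquad \bar g=\frac1K\sum_k g_k.$$

The *silent scheme*, which sends nothing and outputs $0$, has error $1$. We write
$$\Gamma=\frac{P}{d\sigma_z^2},\qquad \Lambda=\log(K\Gamma).$$
The letters $c,C$ denote positive absolute constants that may change between uses. Vectors $Z,Z_k,Z_k'$ are independent standard Gaussians, and $\varphi_v$ is the density of $\mathcal N(0,vI_d)$.

### B. Rényi Differential Privacy

As in [4], privacy may not rely on the receiver noise, so it is imposed on $s$. The server is not given the gains, and their randomness counts toward privacy.

**Definition 2** (RDP [8] and zCDP [11]). A scheme is $(\alpha,\epsilon)$-RDP if $D_\alpha(\mathsf P\|\mathsf Q)\le\epsilon$ whenever $\mathsf P,\mathsf Q$ are the laws of $s$ for inputs differing in one gradient. Here $D_\alpha(\mathsf P\|\mathsf Q)=\frac1{\alpha-1}\log\mathbf E_{\mathsf Q}(d\mathsf P/d\mathsf Q)^\alpha$. The scheme is $\kappa$-zero-concentrated DP ($\kappa$-zCDP) if it is $(\alpha,\alpha\kappa)$-RDP for all $\alpha>1$.

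**Remark 1** (Standard Properties [8], [11]). Post-processing does not increase $D_\alpha$, and zCDP parameters add under composition. The quantity $e^{(\alpha-1)D_\alpha}$ is jointly convex. Two Gaussians with covariance $vI_d$ and means $a,b$ have divergence $\alpha\|a-b\|^2/(2v)$. By Hölder's inequality, $D_\alpha(\mathsf P\|\mathsf Q)\le\epsilon$ implies
$$(\mathbf E_{\mathsf P}F)^{\alpha'}\le e^\epsilon\,\mathbf E_{\mathsf Q}F^{\alpha'}\quad\text{for all }F\ge0,\qquad \alpha'=\frac{\alpha}{\alpha-1}.\tag{1}$$

**Remark 2** (Van Trees Inequality [12]). Let $\theta\in[-\frac12,\frac12]^d$ have independent coordinates with density $2\cos^2(\pi\theta_i)$, whose Fisher information is $4\pi^2<40$. Suppose an observation from a regular model has Fisher information of trace at most $I$ for every $\theta$. Then every estimator satisfies
$$\mathbf E\|\hat g-\theta/\sqrt d\|^2\ge\frac{d}{I+40d}.\tag{2}$$

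### C. Assumptions

Let $K_0,C_0$ be sufficiently large absolute constants. We assume throughout:

*A1)* $K\ge K_0$ and $\Gamma\ge1$.

*A2)* $0<\kappa\le1$.

*A3)* The model is high-dimensional: $d\ge C_0K\Lambda$.

## III. Optimal Strategies for CwP under Power Balancing

### A. Power-Balancing Schemes

**Definition 3** (Power Balancing). A client-driven scheme is *power-balancing* if, for a constant $\rho>0$,
$$\sqrt{h_k}\,x_k=\sqrt\rho\,\big(B_kg_k+\sqrt{N_k}\,Z_k\big).$$
The participation bit $B_k\in\{0,1\}$ and noise level $N_k\ge0$ are obtained from $h_k$ and private coins, by a rule that is common to all clients and does not depend on $g_k$ or $Z_k$. The scheme is `idle` if $N_k=0$ whenever $B_k=0$.

This class contains the `noisy`, `idle` and mixed schemes of [10], with the noise powers of [10, App. D]. It also allows any other threshold, coin-flipping probability or noise power.

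### B. The `idle` Strategy

**Theorem 1.** *Every $\kappa$-zCDP `idle` power-balancing scheme has $\mathrm{MSE}\ge c$.*

*Proof:* See Appendix A. ∎

The obstruction is a round in which the received signal is weak but nonzero. Under `idle`, such a signal proves that some client sent a gradient with little cover. Noise from CwP can give the same signal a more likely explanation, namely that the client sent no gradient.

### C. A Shaped `noisy` Strategy

Let $q$ be the density on $[0,\infty)$ proportional to $e^{-\Lambda(\sqrt n-1)^2}$, and let $\Psi(n)=-\log\int_n^\infty q$. Each client privately draws a unit-mean exponential variable $h_k'$ and sets
$$B_k=\mathbb 1\{h_k\ge1+h_k'\},\qquad n_k=\Psi^{-1}\big(2\min\{h_k,h_k'\}\big),\qquad N_k=\sigma^2B_k+\eta n_k,\tag{3}$$
where
$$\sigma^2=\frac{64\sqrt{d/\kappa}}{K\Lambda},\qquad \eta=\frac{128}{K\kappa},\qquad \rho=\frac{P}{10e^\Lambda d\sigma^2}.$$
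Thus the threshold is randomized, and every client sends some noise however poor its channel is. The server outputs $y/(Kp\sqrt\rho)$, where $p=\mathbf EB_k=1/(2e)$.

**Theorem 2.** *The smallest error of a $\kappa$-zCDP power-balancing scheme is*
$$\Theta\Big(\min\Big\{1,\ \frac{d^{3/2}}{K^2\Lambda\sqrt\kappa}\Big\}\Big).$$
*When the second term is at most $1$, rule (3) attains this order.*

*Proof:* The lower bound is in Appendix A and the upper bound in Appendix B. ∎

No mixture of `noisy` and `idle` can therefore improve on (3) by more than a constant factor. A related use of occasional silence together with data-independent noise appears in the pure-DP shuffle protocol of [13].

## IV. The Limit of Client-Driven Aggregation

We now allow the transmitted signal to be nonlinear in the gradient.

### A. A Scheme with Capped Privacy Loss

Fix $\sigma^2\in[1/d,1]$. With a private fair bit $\xi_k\in\{0,1\}$, client $k$ forms
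$$\mathcal R_k(g_k)=\sigma Z_k+4\xi_k\mathbb 1\{\langle Z_k,g_k\rangle\le0\}\,g_k,\qquad w_k=\mathcal R_k(g_k)+\sigma Z_k'.\tag{4}$$
Let $h_{th}=e^{-\Lambda}$ and $\rho=Ph_{th}/(2d\sigma^2+4)$. The client sends $\sqrt{\rho/h_k}\,w_k$ if $h_k\ge h_{th}$ and is silent otherwise. The server outputs $y/(Kp\sqrt\rho)$ with $p=e^{-h_{th}}$.

The map $\mathcal R_k$ is a half-space randomizer in the spirit of PrivUnit and its Gaussian variant [14], [15]. It protects a client that transmits alone. It also stays within a bounded distance of $\sigma Z_k$, which lets the other clients' noise protect it further.

**Lemma 1.** *Scheme (4) meets the power constraint, is unbiased, and has $\mathrm{MSE}\le Cd\sigma^2/K$. It is $(\alpha,9/\sigma^2)$-RDP for all $\alpha>1$, and $(\alpha,65\alpha/(K\sigma^2))$-RDP for $1<\alpha\le K\Lambda\sigma^2/72$. Both guarantees hold even if the server learns all the gains.*

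*Proof:* See Appendix C. ∎

### B. Minimax Error

**Theorem 3.** *Let $2\le\alpha\le K/1600$ and $d\ge1600(K\Lambda+\alpha\epsilon)$. Every $(\alpha,\epsilon)$-RDP client-driven scheme satisfies*
$$\mathrm{MSE}\ge\frac1{1600}\min\Big\{1,\ \frac{\alpha d}{K(K\Lambda+\alpha\epsilon)}\Big\}.$$
*If $\epsilon\ge\Lambda$, this bound is attained up to an absolute constant.*

*Proof:* See Appendix D. ∎

The proof considers a group of about $\alpha$ clients. With probability $e^{-O(K\Lambda)}$, everyone else is in a deep fade and the server hears this group alone. Group privacy then limits the information in the group's signal to $O(K\Lambda+\alpha\epsilon)$. The group cannot tell when this happens, so the same limit applies in ordinary rounds.

**Theorem 4.** *The smallest error of a $\kappa$-zCDP client-driven scheme is*
$$\Theta\Big(\min\Big\{1,\ \frac{d}{K^{3/2}\sqrt{\kappa\Lambda}}\Big\}\Big).$$
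*More generally, let the same gradients be sent over $\tau\le K$ independent fading blocks, each with power $P$. Suppose each client knows its own $\tau$ gains and receives no feedback, the whole transmission is $\kappa$-zCDP, and $d\ge C_0\tau K\Lambda$. Then the same formula holds with $\tau\Lambda$ in place of $\Lambda$.*

*Proof:* See Appendix E. ∎

The lower bound hides the gains from the server, while the upper bound may reveal them. Hiding CSI from the server thus improves the optimal error by at most a constant factor.

**Remark 3** (Other Aggregators). The lower bound of Theorem 3 also holds for a modular sum or a shuffler that loses each client's contribution independently with probability $e^{-\Lambda}$. In Appendix D, take $O$ to be the event that all contributions from outside the group are lost, and omit $U$ and $z_j$. With a constant dropout probability and no minimum batch size, small constant error under zCDP then requires $K=\Omega(d^{2/3})$.

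### C. One Shared Bit

**Theorem 5.** *Suppose that, before transmitting, the clients are truthfully told whether at least $K/2$ of the gains are at least $e^{-\Lambda}$. Then $\kappa$-zCDP is achievable with $\mathrm{MSE}\le13d/(K^2\kappa)$.*

*Proof:* See Appendix F. ∎

This is the minimum-batch rule of [5] applied to the fading channel. Its error has the order of the Gaussian mechanism run by a trusted curator. Theorem 4 shows that no coding at the clients can replace the bit.

## V. Comparison of the Strategies

The table summarizes the results. Errors are capped at $1$. The last column gives the number of clients for a small constant error, with $\kappa,\Gamma$ fixed and logarithms omitted.

| Scheme | Error | Clients |
|---|---|---|
| Power balancing, `idle` | $\Theta(1)$ under A3 | at least $d$ |
| Power balancing, best rule | $\Theta\big(d^{3/2}/(K^2\Lambda\sqrt\kappa)\big)$ | $d^{3/4}$ |
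| Best client-driven scheme | $\Theta\big(d/(K^{3/2}\sqrt{\kappa\Lambda})\big)$ | $d^{2/3}$ |
| One shared bit | $O\big(d/(K^2\kappa)\big)$ | at most $d^{1/2}$ |

**`noisy` versus `idle`.** Within power balancing, noise from CwP is necessary and gives a polynomial gain. This reverses the ranking in [10], which was obtained at the mean noise variance. With the nonlinear transmitter (4), CwP can remain silent at no loss in order.

**Role of the Rényi order.** The gaps come from large orders and exponentially rare fades. For a single order with $\epsilon\le\Lambda$, Lemma 1 with $\sigma^2=72\alpha/(K\epsilon)$, or the silent scheme if $\sigma^2>1$, gives the Gaussian mechanism's error $O(\alpha d/(K^2\epsilon))$. We claim no gap in that case, or for approximate DP with moderate $\delta$.

**Scope.** The lower bounds do not cover trusted receiver noise, secret keys shared among clients, or feedback between blocks. The constants have not been optimized.

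## VI. Conclusion

Under zCDP and in high dimension, client-driven operation raises the minimax aggregation error from order $d/K^2$ to order $d/K^{3/2}$, up to logarithms. Restricting the clients to power balancing costs a further factor $\sqrt{d/(K\Lambda)}$ and requires noise from CwP. One shared bit removes both losses. The regime $d\lesssim K\Lambda$ remains open.

## Appendix A: Proof of Theorem 1 and the Lower Bound in Theorem 2

Put $\ell=\sqrt{\kappa d}$. We may assume $\ell\ge4\log K$. Otherwise, increase $\kappa$ to $16\log^2K/d\le1$, where the minimum in Theorem 2 still equals $1$ by A3.

**Reduction to the noise level.** Let $p=\mathbf EB_1$, $K_*=\sum_kB_k$ and $V=\sum_kN_k$. Give every client the gradient $\theta/\sqrt d$ and reveal all $(B_k,N_k)$ to the server. The observation is then Gaussian, and (2) gives
$$\mathrm{MSE}\ge\mathbf E\Big[\Big(40+\frac{K_*^2}{d(V+\sigma_z^2/\rho)}\Big)^{-1}\Big].$$
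This is at least $1/80$ if $p<1/(2K)$ or $K^2\rho<d\sigma_z^2$. We may therefore assume
$$p\ge\frac1{2K},\qquad \frac P\rho\le K^2\Gamma.\tag{5}$$
Let $\mu$ be a median of $N_1$ given $B_1=1$. With probability at least $1/2$, at least half of the participants have $N_k\ge\mu$, so that $V\ge K_*\mu/2$. Hence
$$\mathrm{MSE}\ge\tfrac1{84}\min\{1,d\mu/K\}.\tag{6}$$

**A growth inequality.** Let $S=\sum_k\sqrt{N_k}Z_k$ and $S'=\sum_{k\ge2}\sqrt{N_k}Z_k$. Define
$$H(r)=\Pr(0<\|S\|\le r),\quad H_1(r)=\Pr(B_1=1,\|S\|\le r),\quad H_-(r)=\Pr(\|S'\|\le r).$$
Set $r_0=d/(240\ell)=\sqrt{d/\kappa}/240$, which is at least $2$.

**Lemma 2.** *If $2\le r\le4r_0$ and $H_1(r)\ge e^{-d}$, then $H(r+1)\ge e^\ell H_1(r)$.*

*Proof:* Set $g_k=0$ for $k\ge2$. The inputs $g_1=e_1$ and $g_1=0$ give $s/\sqrt\rho$ the laws $\mathsf P$ of $S+B_1e_1$ and $\mathsf Q$ of $S$. Since $\mathsf Q$ has no atom at $e_1$, privacy forces $\Pr(B_1=1,S=0)=0$. Given $S\ne0$, the direction of $S$ is uniform and independent of $(B_1,\|S\|)$.

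Let $\omega(a)$ be the probability that a uniform unit vector has first coordinate at least $a$. The sphere has a $1$-net of size at most $3^d$, so $\omega(1/2)\ge3^{-d}$. The first coordinate has density proportional to $(1-u^2)^{(d-3)/2}$, whose logarithmic derivative is at most $-(d-3)/4$ for $u\ge1/4$. Therefore
$$\omega\big(\tfrac12-\tfrac1{2r}\big)\ge e^{(d-3)/(8r)}\omega(\tfrac12)\ge e^{d/(10r)}\omega(\tfrac12)\ge e^{6\ell}\omega(\tfrac12).$$

Consider $E=\{w:0<\|w\|\le r+1,\ w_1\ge\|w\|/2\}$. Then $\mathsf Q(E)=H(r+1)\,\omega(\frac12)$. If $\|S\|\le r$ and $S_1\ge(\frac12-\frac1{2r})\|S\|$, then $S_1+1\ge(\|S\|+1)/2$, so $S+e_1\in E$. It follows that
$$\mathsf P(E)\ge e^{6\ell}H_1(r)\,\omega(\tfrac12)\ge e^{-3d}.$$
Apply (1) to $\mathbb 1_E$ with $\alpha=1+d/\ell$ and $\epsilon=\alpha\kappa\le2\ell$. This yields
$$\mathsf Q(E)\ge e^{-2\ell}\mathsf P(E)^{1+\ell/d}\ge e^{-5\ell}\mathsf P(E),$$
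which proves the lemma. ∎

**Starting the iteration.** By (5) and the power constraint, $\mathbf E[\|S'\|^2\mid h]\le K^2\Gamma\sum_{k\ge2}h_k$. This is at most $1$ when $h_2,\dots,h_K\le t=1/(K^3\Gamma)$. Since $\Pr(h_k\le t)\ge t/2$, Markov's inequality gives
$$H_-(r_0)\ge\tfrac34(t/2)^{K-1}\ge e^{-4K\Lambda}.\tag{7}$$
Given $S'$, the event
$$\{B_1=1,\ N_1\le\mu,\ \|Z_1\|^2\le2d,\ \langle Z_1,S'\rangle\le0\}$$
has probability at least $p/8$. On it, $\|S\|^2\le\|S'\|^2+2d\mu$. With $\Delta=1+d\mu/r_0$, we obtain for all $r\ge r_0$
$$H_1(r+\Delta-1)\ge\frac{H_-(r)}{16K}\ge e^{-5K\Lambda}\ge e^{-d}.\tag{8}$$
If $\Delta>r_0$, then $\mu\ge r_0^2/(2d)\ge c$, and (6) proves both claims. Assume from now on that $\Delta\le r_0$. Note that $e^{\ell/2}\ge K^2\ge16K$.

**Idle schemes.** Here $S\ne0$ implies that some $B_k=1$, so $H\le KH_1$ by symmetry. For $r\in[2r_0,4r_0]$, inequality (8) and Lemma 2 give $H_1(r+1)\ge e^{\ell/2}H_1(r)$. Applying this at least $2r_0$ times from $r=2r_0$ gives
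$$1\ge e^{r_0\ell-5K\Lambda}=e^{d/240-5K\Lambda}.$$
This contradicts A3. So $\Delta\le r_0$ is impossible, and Theorem 1 follows.

**General schemes.** The conditional variance of $S'$ is at most that of $S$, so $H_-\ge H$. For $r\in[r_0,3r_0]$, Lemma 2 and (8) give
$$H_-(r+\Delta)\ge e^\ell H_1(r+\Delta-1)\ge e^{\ell/2}H_-(r).$$
Apply this at least $2r_0/\Delta$ times, starting from (7). We obtain $r_0\ell/\Delta\le4K\Lambda$, that is, $\Delta\ge d/(960K\Lambda)\ge2$. Hence
$$\mu=\frac{(\Delta-1)r_0}{d}\ge\frac{r_0}{1920K\Lambda}\ge\frac{c\sqrt{d/\kappa}}{K\Lambda}.$$
Substitution in (6) completes the proof. ∎

## Appendix B: Proof of the Upper Bound in Theorem 2

Let $\ell=\sqrt{\kappa d}$ and $\beta=d^{3/2}/(K^2\Lambda\sqrt\kappa)=d^2/(K^2\Lambda\ell)$. If $\beta>1$, use the silent scheme. Otherwise A3 gives $\ell\ge C_0^2\Lambda$ and $\ell\ge d/K$. Consequently,
$$\frac1d\le\sigma^2=\frac{64\beta K}{d}\le1,\qquad \frac\eta{\sigma^2}=\frac{2\Lambda}\ell\le1,\qquad \kappa=\frac{\ell^2}d\ge\frac1K\ge e^{-\ell/4}.\tag{9}$$

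**Power and error.** The variable $2\min\{h_k,h_k'\}$ is unit-mean exponential and is independent of $h_k-h_k'$. Hence $n_k$ has density $q$ and is independent of $B_k$.

Since $\int_0^\infty e^{-(\sqrt n-1)^2}dn<4$, we have $q(0)\ge e^{-\Lambda}/4$. The density $q$ is log-concave, so its hazard rate $\Psi'$ is nondecreasing and $\Psi(n)\ge q(0)n$. Thus $n_k\le8e^\Lambda h_k$. Also $B_k\le h_k$, so (9) gives
$$\rho(B_k+dN_k)\le\rho d\sigma^2(2B_k+n_k)\le Ph_k.$$
The power constraint therefore holds.

The mean of $(\sqrt{n_k}-1)^2$ decreases with $\Lambda$, because its derivative is minus a variance. Hence $\mathbf En_k\le C$. The estimate is unbiased, and
$$\mathrm{MSE}\le\frac1{Kp}+\frac{d(\sigma^2+\eta\mathbf En_1)}{Kp^2}+\frac{10d\sigma^2}{Kp^2}\le C\beta,$$
where the last summand is the receiver noise.

**Privacy.** Let $f$ be the density of $T=\eta\sum_kn_k$.

**Lemma 3.** *For $0<v<v'\le32/\kappa$,*
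$$\log\frac{f(v')}{f(v)}\ge\frac{K\Lambda\sqrt\kappa}{16\sqrt2}\cdot\frac{v'-v}{\sqrt{v'}}.$$

*Proof:* Put $t=v/\eta$, $t'=v'/\eta\le K/4$ and $a=(t'-t)/K$. Adding $a$ to every coordinate translates the simplex $\{n\ge0:\sum_kn_k=t\}$ into the simplex with sum $t'$. The function $n\mapsto\sqrt{n+a}-\sqrt n$ is convex. By Jensen's inequality, the translation increases $\sum_k\log q(n_k)$ by at least
$$2\Lambda\sqrt K(\sqrt{t'}-\sqrt t)-\Lambda(t'-t)\ge\Lambda(t'-t)\big(\sqrt{K/t'}-1\big)\ge\tfrac12\Lambda(t'-t)\sqrt{K/t'}.$$
Integrate $\prod_kq(n_k)$ over the simplex and substitute $\eta=128/(K\kappa)$. ∎

By symmetry, consider a change of $g_1$. The vector $s/\sqrt\rho$ has the law of $\sum_kB_k(g_k+\sigma Z_k)+\sqrt T Z$, with $T$ independent of all $B_k$. Adding the terms with $k\ge2$ is post-processing. It suffices to treat
$$Y=B_1(g_1+\sigma Z_1)+\sqrt T Z.$$
Let $A=\{B_1=1,\ T>8/\kappa\}$. Conditionally on $A$, the Gaussian formula and joint convexity bound the divergence by $\alpha\kappa/4$.

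For $v\le8/\kappa$, set $u=v+\sigma^2$ and $v'=u+\sqrt{u/d}$. By (9), $u\le16/\kappa$ and $v'\le2u$. Completing the square gives, for all $w$,
$$\frac{\varphi_u(w-g_1)}{\varphi_{v'}(w)}\le\Big(\frac{v'}u\Big)^{d/2}\exp\frac1{2(v'-u)}\le e^{\sqrt{d/u}}.$$
Since $v'-v\ge\sigma^2$ and $v'\le2u$, Lemma 3 gives $f(v')\ge e^{2\sqrt{d/u}}f(v)$. Moreover, $\sqrt{d/u}\ge\ell/4$ and $dv'/dv\ge1$. Therefore
$$\int_0^{8/\kappa}f(v)\,\varphi_{v+\sigma^2}(w-g_1)\,dv\le e^{-\ell/4}f_0(w),\qquad f_0(w)=\int_0^\infty f(v)\varphi_v(w)\,dv.$$
For every $g_1$, the subprobability density of $Y$ on $A^c$ thus lies between $(1-p)f_0$ and $(1-p+pe^{-\ell/4})f_0$. As $p\le1/2$, the divergence conditional on $A^c$ is at most $\log(1+e^{-\ell/4})\le\kappa$, by (9). The probability of $A$ does not depend on $g_1$, so joint convexity gives $\kappa$-zCDP. ∎

## Appendix C: Proof of Lemma 1

We have $\mathbf Ew_k=g_k$. Also $\mathbf E\|w_k\|^2\le2d\sigma^2+4$, because the cross term in $\|\mathcal R_k\|^2$ is nonpositive. This gives the power constraint and unbiasedness. Using $K\Gamma h_{th}=1$,
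$$\mathrm{MSE}\le\frac{2d\sigma^2+4}{K}\Big(\frac1p+\frac1{p^2}\Big)\le\frac{Cd\sigma^2}K.$$

The density of $\mathcal R_k(g)$ at $w$, divided by $\varphi_{\sigma^2}(w)$, equals
$$1-\tfrac12\mathbb 1\{\langle w,g\rangle\le0\}+\tfrac12\mathbb 1\{\langle w,g\rangle\le4\|g\|^2\}\exp\frac{4\langle w,g\rangle-8\|g\|^2}{\sigma^2}.$$
It lies in $[\frac12,1+\frac12e^{8/\sigma^2}]$. Any two inputs therefore have likelihood ratio at most $2+e^{8/\sigma^2}\le e^{9/\sigma^2}$. This proves the first guarantee, conditionally on any gains.

For the second, we average over participation as in [7]. Suppose the gains yield at least $K/2$ CwG, and condition also on all $Z_k,\xi_k$. For adjacent inputs, the laws of $s/\sqrt\rho$ are then Gaussian, with common variance at least $K\sigma^2/2$ and means at distance at most $8$. Their divergence is at most $64\alpha/(K\sigma^2)$.

Fewer than $K/2$ CwG occur with probability at most $2^Ke^{-K\Lambda/2}\le e^{-K\Lambda/4}$. Put $a=64\alpha(\alpha-1)/(K\sigma^2)$ and $b=9(\alpha-1)/\sigma^2\le K\Lambda/8$. For the joint law of the gains and $s$,
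$$e^{(\alpha-1)D_\alpha}\le e^a+e^{-K\Lambda/4}(e^b-1)\le e^a+be^{-K\Lambda/8}\le\exp\Big(a+\frac{\alpha-1}{K\sigma^2}\Big).$$
The last step uses $9e^{-K\Lambda/8}\le1/K$. Hence $D_\alpha\le65\alpha/(K\sigma^2)$. ∎

## Appendix D: Proof of Theorem 3

**Group privacy.** Applying (1) to $F^r$ gives $\|F\|_{L^r(\mathsf P)}\le e^\epsilon\|F\|_{L^{r\alpha'}(\mathsf Q)}$ for adjacent inputs and $r\ge1$. Iterate this and use $(\alpha')^\alpha\le4$. For inputs differing in at most $\alpha$ gradients,
$$\mathbf E_{\mathsf P}F\le e^{\alpha\epsilon}(\mathbf E_{\mathsf Q}F^4)^{1/4}.\tag{10}$$
The same holds for any post-processing of $s$.

**Information in one group.** Partition the clients into $m\le\min\{K,3K/\alpha\}$ groups $\mathcal G_j$ of size at most $\alpha$. Write $y=\sum_jY_j$, where
$$Y_j=\sum_{k\in\mathcal G_j}\sqrt{h_k}\,x_k+z_j$$
and the $z_j\sim\mathcal N(0,\sigma_z^2I_d/m)$ are independent.

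Fix $j$. Let every client in $\mathcal G_j$ hold $g$, and let all others hold $0$. Denote the law of $Y_j$ by $\mathsf M_g$ and the law of $s+z_j$ by $\mathsf P_g$.

Let $O$ be the event that every gain outside $\mathcal G_j$ is at most $t=1/(K^3d\Gamma)$. Let $\mathsf R_g$ be the law of $s+z_j$ given $O$, so that $\mathsf P_g\ge(t/2)^K\mathsf R_g$. Because the scheme is client-driven, $Y_j$ is independent of the other clients' gains and signals. Hence $\mathsf R_g$ is the law of $Y_j+U$ for an independent $U$ with $\mathbf E\|U\|^2\le K^2tP$. Data processing and convexity of the Kullback–Leibler divergence give
$$\mathrm{KL}(\mathsf M_g\|\mathsf R_g)\le\frac{m\,\mathbf E\|U\|^2}{2\sigma_z^2}\le1.$$

Recall the variational formula $\mathrm{KL}(\mathsf M\|\mathsf R)=\sup_\phi\{\mathbf E_{\mathsf M}\phi-\log\mathbf E_{\mathsf R}e^\phi\}$, over bounded $\phi$. Together with (10), it yields
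$$\mathbf E_{\mathsf M_g}\phi\le1+\log\mathbf E_{\mathsf R_g}e^\phi\le1+K\log\frac2t+\alpha\epsilon+\frac14\log\mathbf E_{\mathsf P_0}e^{4\phi}.$$
Multiply by $4$ and take the supremum over $\phi$. For every $g$,
$$\mathrm{KL}(\mathsf M_g\|\mathsf P_0)\le J:=4\Big(1+K\log\frac2t+\alpha\epsilon\Big).$$
The mutual information between the group's common gradient and $Y_j$ is therefore at most $J$, under any input distribution. Since $\log d\le2\log K+d/K^2$, we have $\log(2/t)\le6\Lambda+d/K^2$. With $D=K\Lambda+\alpha\epsilon$, this gives
$$mJ\le84KD/\alpha+4d.\tag{11}$$

**From information to error.** This step follows Barnes and Özgür [16]. Draw $\theta$ as in Remark 2. Given $\theta$, draw independent $X_1,\dots,X_m\in\{\pm1\}^d$ with independent coordinates and mean $\theta$. Give group $j$ the gradient $X_j/\sqrt d$.

The score $\psi$ of $X_j$ has independent centered coordinates $(X_{j,i}-\theta_i)/(1-\theta_i^2)$, each with range at most $8/3$. Hoeffding's lemma gives $\log\mathbf Ee^{\langle a,\psi\rangle}\le\|a\|^2$. The law of $Y_j$ is a finite mixture with smooth positive weights, and its score is $b=\mathbf E[\psi\mid Y_j]$. Apply the variational formula to the posterior and prior of $X_j$, with $\phi=\langle b/2,\psi\rangle$. It shows that $\|b\|^2/4$ is at most their divergence. Averaging gives $\mathbf E\|b\|^2\le4J$.

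Given $\theta$, the $Y_j$ are independent, so their total Fisher information has trace at most $4mJ$. Also,
$$\mathbf E\|\bar g-\theta/\sqrt d\|^2\le\sum_j\frac{|\mathcal G_j|^2}{K^2}\le\frac\alpha K.$$
By (2) and (11),
$$\mathrm{MSE}\ge\frac{d}{8mJ+80d}-\frac\alpha K\ge\frac1{784}\min\Big\{1,\frac{\alpha d}{KD}\Big\}-\frac\alpha K.$$
The hypotheses make $\alpha/K$ at most $1/1600$ of this minimum. The lower bound follows.

**Attainment.** Let $\epsilon\ge\Lambda$ and $\sigma^2=72\alpha/\max\{K\Lambda,\alpha\epsilon\}$, which is at least $1/d$. If $\sigma^2>1$, the silent scheme suffices. Otherwise apply Lemma 1. Its first guarantee gives $(\alpha,\epsilon)$-RDP when $\alpha\epsilon\ge K\Lambda$, and its second does so when $\alpha\epsilon<K\Lambda$. The error is at most $C\alpha d/(KD)$. ∎

## Appendix E: Proof of Theorem 4

Let $\beta=d/(K^{3/2}\sqrt{\kappa\tau\Lambda})$. The first statement is the case $\tau=1$.

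**Lower bound.** In Appendix D, let $O$ require all gains outside the group, in all $\tau$ blocks, to be at most $t=1/(\tau K^3d\Gamma)$. Then $\mathbf E\|U\|^2\le\tau K^2tP$, so $\mathrm{KL}(\mathsf M_g\|\mathsf R_g)\le1$ still holds. The term $K\log(2/t)$ becomes
$$\tau K\log(2/t)\le8\tau K\Lambda+d/K,$$
where we used $\tau\le K$ and $\log d\le\log(\tau K^2)+d/(\tau K^2)$. The lower bound of Theorem 3 therefore holds with $\Lambda'=2\tau\Lambda$ in place of $\Lambda$.

Choose $\alpha=\min\{\sqrt{K\Lambda'/\kappa},\,K/1600\}$ and $\epsilon=\alpha\kappa$. Then $\alpha\epsilon\le K\Lambda'$, the hypotheses hold, and
$$\mathrm{MSE}\ge c\min\{1,\alpha d/(K^2\Lambda')\}\ge c\min\{1,\beta\}.$$

**Upper bound.** If $\beta>1/65$, use the silent scheme. Otherwise run (4) independently in each block with
$$\sigma^2=65\sqrt{\frac{\tau}{K\Lambda\kappa}}=\frac{65\beta\tau K}{d}\in[1/d,1].$$
Note that $\sqrt{K\kappa/(\tau\Lambda)}=d/(\beta\tau K\Lambda)\ge1$. For $\alpha\le K\Lambda\sigma^2/72$, Lemma 1 bounds the divergence in one block by
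$$\alpha\sqrt{\Lambda\kappa/(\tau K)}\le\alpha\kappa/\tau.$$
For larger $\alpha$, it bounds the divergence by
$$9/\sigma^2\le648\alpha/(K\Lambda\sigma^4)\le\alpha\kappa/\tau.$$
Composition gives $\kappa$-zCDP. The average of the $\tau$ independent unbiased estimates has error at most $Cd\sigma^2/(\tau K)\le C\beta$. ∎

## Appendix F: Proof of Theorem 5

Let $h_{th}=e^{-\Lambda}$, $\sigma^2=4/(K\kappa)$ and $\rho=Ph_{th}/(1+d\sigma^2)$. Let $K_*$ be the number of CwG. If $K_*\ge K/2$, each CwG sends $\sqrt{\rho/h_k}\,(g_k+\sigma Z_k)$. Otherwise nobody transmits. Given the gains, the divergence is at most $4\alpha/(K\sigma^2)=\alpha\kappa$.

The server outputs $y/(K\sqrt\rho)$. In both cases, the gradient part of this estimate is within $2(K-K_*)/K$ of $\bar g$. Its mean squared error is thus at most $4h_{th}\le4/K$. Artificial noise adds at most $d\sigma^2/K$, and receiver noise adds $(1+d\sigma^2)/K$. The total is at most $(5+2d\sigma^2)/K\le13d/(K^2\kappa)$. ∎
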